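# The robust isolated calmness of spectral norm minimization at every nonzero right-hand side: limits on the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linearly independent equality constraints a spectral norm minimization problem over real $m\times n$ matrices, $2\le m\le n$, can have if its Karush–Kuhn–Tucker (KKT) mapping is to be robustly isolated calm for every nonzero right-hand side. Almost every system of $l$ constraints has this property if and only if $l\le \frac{mn}{2}-\frac{m(m+1)}4+\frac32$. No system has it when $l>\frac{mn}2+\min\{\frac{m(m-2)}8+1,\frac{m+n-1}2\}$. The largest admissible number of constraints is therefore $mn/2+O(m^2)$, which is asymptotic to $mn/2$ when $m=o(n)$. The error term cannot be replaced by $o(m^2)$, and for $m=2$ the exact number is $2\lceil n/2\rceil$. The same estimates hold for the largest dimension of a subspace on which the nuclear norm is strictly convex.

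**MSC codes:** 90C25, 90C31, 15A60, 55R40

## 1 Introduction

We study the spectral norm minimization problem
$$
\min_{X\in\mathbb R^{m\times n}}\ \|X\|_2\qquad\text{s.t.}\quad \mathcal BX=b, \tag{1.1}
$$
where $2\le m\le n$, $1\le l\le mn$, and $\mathcal B:\mathbb R^{m\times n}\to\mathbb R^l$ is linear and surjective. For $b=\mathcal BA$, it asks for a best approximation of $A$ from the subspace $\ker\mathcal B$; see [5]. It is the case $\mathcal Q=0$, $C=0$, $\mathcal P=\{0\}$ of the problem
$$\min\{h(\mathcal QX)+\langle C,X\rangle+\|X\|_2:\ \mathcal BX-b\in\mathcal P\}$$
treated by Yin, Chen and Zhang [18].

Isolated calmness of the KKT mapping is a standard hypothesis in proofs of linear convergence. For a large class of conic programs, Ding, Sun and Zhang [4] show that its robust form is equivalent to the strict Robinson constraint qualification (SRCQ) together with the second-order sufficient condition. Cui and Sun [3] obtain primal and dual forms of this criterion for the nuclear norm, and [18] studies them for the spectral norm. Nghia and Pham [10] and Nghia, Pham, Vo and Vu [11] give criteria for solution mappings with general convex regularizers.

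These criteria are tested at a solution, which is unknown before the problem is solved. Genericity theorems such as [1] avoid this difficulty by discarding exceptional data. For some other properties, a condition on the linear operator alone covers all data. Examples are a zero duality gap in conic programming [14] and uniqueness of solutions with polyhedral penalties [13].

We ask how far the criteria of [18] can be improved in this direction. Call $\mathcal B$ *universally stable* if, for every $b\ne0$, the KKT mapping of (1.1) is robustly isolated calm at every KKT point. The value $b=0$ must be excluded, because its multiplier is never unique. Let $l^*(m,n)$ be the largest $l$ for which a universally stable operator exists. Our main result is
$$
\Big\lfloor\frac{mn}2-\frac{m(m+1)}4+\frac32\Big\rfloor\ \le\ l^*(m,n)\ \le\ \frac{mn}2+\min\Big\{\frac{m(m-2)}8+1,\ \frac{m+n-1}2\Big\}. \tag{1.2}
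$$
The left side is the exact threshold up to which almost every operator is universally stable. Above the right side, every operator has a nonzero right-hand side with more than one multiplier. The two sides agree asymptotically when $m=o(n)$. When $m$ is proportional to $n$ they differ by a factor of at most $2+o(1)$, and we do not close this gap.

The closest earlier tool that we know is the dimension count on faces used in [1, 12]. At a multiplier of full rank, it gives only $l\le mn-m(m+1)/2+1$, about twice the true threshold for wide matrices. We combine such counts with topological arguments that produce two multipliers with a common polar factor. The use of topology to find special matrices in linear spaces goes back to Stiefel and Hopf [8]; see also [6, 7].

Section 2 collects definitions and topological facts. Section 3 studies when a subspace must meet the nuclear norm sphere in a segment. Section 4 applies these results to the KKT mapping, and Section 5 concludes.

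We use the following matrix notation.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $\Pi_E$ is the orthogonal projection onto $E$.
- $\mathcal S^m$ is the space of symmetric $m\times m$ matrices and $\mathcal S^m_+$ is its positive semidefinite cone.
- $\mathcal W:=\{W\in\mathbb R^{m\times n}:WW^T=I_m\}$. This manifold has dimension $N:=mn-m(m+1)/2$.
- $|S|:=(SS^T)^{1/2}$ and $\pi(S):=|S|^\dagger S$, where $\dagger$ denotes the Moore–Penrose inverse.

## 2 Notation and Preliminaries

Every $S\in\mathbb R^{m\times n}$ equals $|S|W$ for some $W\in\mathcal W$. The matrix $\pi(S)^T$ acts isometrically on the column space of $S$. The map $\pi$ is odd, continuous on the matrices of any fixed rank, and smooth on those of rank $m$.

Write $\theta:=\|\cdot\|_2$. For $X\ne0$ we have (see [16])
$$
\partial\theta(X)=\{S:\ \|S\|_*=1,\ \langle S,X\rangle=\|X\|_2\}. \tag{2.1}
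$$

**Definition 2.1** ([4]). A set-valued mapping $G$ is *isolated calm* at $\bar u$ for $\bar z\in G(\bar u)$ if there are $\kappa>0$ and neighborhoods $\mathcal U$ of $\bar u$ and $\mathcal V$ of $\bar z$ such that $\|z-\bar z\|\le\kappa\|u-\bar u\|$ for all $u\in\mathcal U$ and $z\in G(u)\cap\mathcal V$. It is *robustly* isolated calm if, in addition, $G(u)\cap\mathcal V\ne\emptyset$ for all $u\in\mathcal U$.

We use Čech cohomology modulo 2 on compact metric spaces. The Stiefel–Whitney classes of a real vector bundle $\xi$ are denoted by $w_i(\xi)$, and $w(\xi)$ is their sum. Besides the Whitney product formula, we need the following standard facts about a bundle $\xi$ of rank $p$ over $Y$; see [9] for background.

- **(T1)** If $a\,w_p(\xi)\ne0$, then $a$ restricts to a nonzero class on the zero set of any continuous section of $\xi$. In particular, that set is nonempty.
- **(T2)** If $Y$ is a closed $p$-manifold and some smooth section has exactly one zero, which is nondegenerate, then $w_p(\xi)\neq0$.
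- **(T3)** The cohomology of the projective bundle $\mathbb P(\xi)$ is free over that of $Y$, with basis $1,x,\dots,x^{p-1}$. Here $x$ is the first class of the tautological line bundle, and $x^p=\sum_{i\ge1}w_i(\xi)x^{p-i}$.
- **(T4)** The class $w_1$ is additive under tensor products of line bundles. If $\lambda,\lambda'$ are line subbundles of the trivial bundle $\mathbb R^n$, then $w_1(\lambda)^n=0$ and
$$w_{n-1}(\operatorname{Hom}(\lambda',\lambda^\perp))=\sum_{i=0}^{n-1}w_1(\lambda)^iw_1(\lambda')^{n-1-i}.$$

Fact (T1) is the principle behind the Bourgin–Yang theorem [17]. Indeed, $w_p(\xi)$ vanishes off the zero set. If $a$ vanished on the zero set, it would vanish on a neighborhood of it, and the product would be zero.

## 3 Linear Sections of the Nuclear Norm Ball

Throughout this section, $L\subset\mathbb R^{m\times n}$ is a subspace of dimension $l$, $K:=L^\perp$, and $c:=mn-l$.

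**Definition 3.1.** Two matrices form an *aligned pair* if they are linearly independent and both lie in $\mathcal S^m_+W$ for the same $W\in\mathcal W$.

We begin with a quantitative form of the classical description of the faces of the nuclear norm ball [15, 16].

**Proposition 3.1.** *Let $X=|X|W\neq0$ with $W\in\mathcal W$, and put $\tau=\|X\|_2$. Let $S=\sum_is_iu_iv_i^T$ be a singular value decomposition with $s_i>0$ and $\sum_is_i=1$. Then*
$$
\tau-\langle X,S\rangle\ge\frac\tau4\,\big\|S-|S|W\big\|^2, \tag{3.1}
$$
$$
\tau-\langle X,S\rangle\ge\frac1{4\tau}\sum_is_i\big(\|Xv_i-\tau u_i\|^2+\|X^Tu_i-\tau v_i\|^2\big). \tag{3.2}
$$
*The nuclear norm is strictly convex on $L$, meaning that its unit sphere in $L$ contains no nontrivial segment, if and only if $L$ contains no aligned pair.*

**Proof.** Let $u,v$ be unit vectors. Since $0\preceq|X|\preceq\tau I$ and $u+Wv=W(W^Tu+v)$,
$$
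u^TXv\le\tfrac14(u+Wv)^T|X|(u+Wv)\le\tfrac\tau4\|W^Tu+v\|^2=\tau-\tfrac\tau4\|v-W^Tu\|^2 .
$$
Also $\|S-|S|W\|^2=\sum_is_i^2\|v_i-W^Tu_i\|^2$ and $s_i^2\le s_i$. This proves (3.1). Both $\|Xv-\tau u\|^2$ and $\|X^Tu-\tau v\|^2$ are at most $2\tau(\tau-u^TXv)$, which gives (3.2).

On $\mathcal S^m_+W$ the nuclear norm equals $\langle W,\cdot\rangle$, so an aligned pair yields a segment. Conversely, let $S_1\ne S_2$ be the ends of a segment of the unit sphere. A supporting functional at its midpoint gives $X$ with $\|X\|_2=\langle X,S_1\rangle=\langle X,S_2\rangle=1$. Hence $S_1,S_2$ are linearly independent, and (3.1) shows that they are aligned. ∎

The next proposition shows that a matrix of low rank forces $c$ to be large. Put
$$\psi(r):=(m-r)(n-r)+\frac{r(r+1)}2-1 .$$

**Proposition 3.2.** *Let $1\le r\le m/2$. If $L$ contains no aligned pair and contains a nonzero matrix of rank at most $r$, then $c\ge\psi(r)$.*

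**Proof.** In this range $\psi(r)-\psi(r-1)=3r-m-n-1<0$, so we may assume that $S\in L$ has rank exactly $r$. In suitable orthonormal bases, $S=P\oplus0$ with $P\in\mathcal S^r$ positive definite.

The matrices $T=H\oplus Z$, with $H\in\mathcal S^r$ and $Z\in\mathbb R^{(m-r)\times(n-r)}$, form a space of dimension $\psi(r)+1$. If $c<\psi(r)$, then $L$ contains such a $T$ outside $\mathbb RS$. Write $Z=|Z|W'$, where $W'$ has orthonormal rows. For small $\varepsilon>0$, both $S$ and $S+\varepsilon T$ lie in $\mathcal S_+^m(I_r\oplus W')$, a contradiction. ∎

When $m$ is even and $2c<mn$, a matrix of rank at most $m/2$ exists by linear algebra. When $m$ is odd, that argument loses a term of order $n$. We recover it by matching the polar factors of two matrices whose column spaces overlap.

**Proposition 3.3.** *Let $m=2k+1$ and $2c<mn$. If every nonzero matrix in $L$ has rank greater than $k$, then $L$ contains an aligned pair.*

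**Proof.** *Step 1: a family of column spaces.* Fix a subspace $E_1\subset\mathbb R^m$ of dimension $k+1$ and a unit vector $e\perp E_1$. Let $M$ consist of the pairs $(\ell,G)$, where $\ell$ is a line in $E_1$ and $G$ is a $(k-1)$-dimensional subspace of $(\ell+\mathbb Re)^\perp$. This is a closed manifold of dimension $k+(k-1)k=k^2$. Over $M$ define the bundles
$$E_1':=E_1\cap\ell^\perp,\qquad E_2':=\mathbb Re\oplus G,\qquad E_2:=\ell\oplus E_2' .$$
Since $e\in E_2$, we always have $E_2\ne E_1$.

The bundle $\xi:=\operatorname{Hom}(E_2',E_1')\cong E_1'\oplus\operatorname{Hom}(G,E_1')$ has rank $k^2$. Fix a unit vector $a\in E_1$. The section $(\Pi_{E_1'}a,\ \Pi_{E_1'}|_G)$ vanishes only at $\ell=\mathbb Ra$, $G=(E_1+\mathbb Re)^\perp$. At that point the first component, which depends only on $\ell$, has invertible derivative in $\ell$. The second has invertible derivative in $G$. By (T2),
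$$\omega:=w_{k^2}(\xi)\ne0 .$$

*Step 2: a nonzero class.* Let $Y_0$ consist of all $(\ell,G,[S_1],[S_2])$, where $S_j\ne0$ has its columns in $E_j$ and $[S_j]$ is the line it spans. It is a fiber product of two projective bundles over $M$, each arising from a vector bundle of rank $p=(k+1)n$. Let $\gamma_1,\gamma_2$ be the tautological line bundles, and put
$$x_j=w_1(\gamma_j),\qquad z=w_1(\ell),\qquad \eta=\sum_{i=0}^{n-1}(x_1+z)^i(x_2+z)^{n-1-i}.$$

As $\omega$ has top degree on $M$, we have $\omega z=0$. By (T3), $\omega x_1^p=\omega x_2^p=0$, and the classes $\omega x_1^ix_2^j$ with $i,j<p$ are linearly independent. Therefore
$$
\omega\,\eta\,x_1^cx_2^c=\omega\sum_{i=0}^{n-1}x_1^{c+i}x_2^{c+n-1-i}\neq0, \tag{3.3}
$$
because both exponents in the term $i=\lfloor n/2\rfloor$ are at most $c+n/2<p$.

*Step 3: three successive zero sets.* Let $Y_1\subset Y_0$ be defined by $S_1,S_2\in L$. It is the zero set of the section $(\Pi_KS_1,\Pi_KS_2)$ of $\operatorname{Hom}(\gamma_1,K)\oplus\operatorname{Hom}(\gamma_2,K)$, whose top class is $x_1^cx_2^c$. By (3.3) and (T1), $\omega\eta\ne0$ on $Y_1$.

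On $Y_1$, the rank hypothesis implies that $S_j$ has column space exactly $E_j$. Hence $\lambda_j:=\pi(S_j)^T\ell$ is a line subbundle of $\mathbb R^n$. Since $\pi$ is odd, $\lambda_j\cong\gamma_j\otimes\ell$. By (T4), $\eta$ is the top class of $\operatorname{Hom}(\lambda_2,\lambda_1^\perp)$. Orthogonal projection is a section of this bundle, with zero set $Y_2:=\{\lambda_1=\lambda_2\}$. By (T1), $\omega\ne0$ on $Y_2$.

On $Y_2$, choose the relative sign of $S_1,S_2$ so that $\pi(S_1)^T$ and $\pi(S_2)^T$ agree on $\ell$. Then $\pi(S_1)\pi(S_2)^T$ is well defined and continuous on $Y_2$. Thus
$$\Pi_{E_1'}\big(\pi(S_1)\pi(S_2)^T-I\big)\big|_{E_2'}$$
is a section of $\xi$ over $Y_2$. By (T1), it has a zero.

*Step 4: a common polar factor.* At this zero,
$$\langle\pi(S_1)^Ta_1,\pi(S_2)^Ta_2\rangle=\langle a_1,a_2\rangle$$
for $a_1\in E_1'$ and $a_2\in E_2'$. The same identity holds for $a_j\in E_j$ if one of the two vectors lies in $\ell$, because the two isometries agree there. So it holds on $E_1\times E_2$.

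Consequently $a_1+a_2\mapsto\pi(S_1)^Ta_1+\pi(S_2)^Ta_2$ is a well-defined isometry on $E_1+E_2$. Extend it to an isometry $W^T:\mathbb R^m\to\mathbb R^n$. Then $S_j=|S_j|W$ for $j=1,2$. The two matrices are linearly independent because $E_1\ne E_2$. ∎

For nearly square matrices, a different argument gives a better bound.

**Proposition 3.4.** *If $L$ contains no aligned pair, then $l\le c+m+n-1$.*

**Proof.** Suppose that $l\ge c+m+n$. Let $\gamma$ be the tautological bundle of $\mathbb P(L)$ and $x=w_1(\gamma)$. The odd map $S\mapsto\Pi_K(SS^TS)$ on the Frobenius unit sphere of $L$ defines a section of the sum of $c$ copies of $\gamma$. Since $x^{c+m+n-1}\ne0$, (T1) gives $x^{m+n-1}\ne0$ on its zero set $Z$.

Let $[S]\in Z$ with $\|S\|=1$, and write $S=|S|W$. The matrices $S$ and $SS^TS=|S|^3W$ lie in $L\cap\mathcal S_+^mW$, so they are proportional. Hence all nonzero singular values of $S$ are equal, and $\operatorname{rank}S=\|S\|_2^{-2}$ is locally constant on $Z$.

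The column spaces therefore form a vector bundle $E$ over $Z$, of locally constant positive rank. By (T3), $x^{m+n-1}\neq0$ on $\mathbb P(E)$.

On $\mathbb P(E)$ we have the tautological line $\ell\subset\mathbb R^m$ and the line $S^T\ell\subset\mathbb R^n$, which is isomorphic to $\gamma\otimes\ell$. Let $\alpha,\beta$ be their first classes. By (T4), $x=\alpha+\beta$ and $\alpha^m=\beta^n=0$. Thus $x^{m+n-1}=0$, a contradiction. ∎

Finally, we construct aligned pairs that survive perturbation of $L$.

**Proposition 3.5.** *If $2l\ge N+4$, there is a nonempty open set of $l$-dimensional subspaces each of which contains an aligned pair.*

**Proof.** Put $S_1=[I_m\ \ 0]$ and $S_2=[\operatorname{Diag}(s)\ \ 0]$, with $s_i=2^i$. Both have polar factor $S_1$. The tangent space of $\mathcal W$ at $S_1$ is $\mathcal N=\{[\Omega\ \ Z]:\Omega^T=-\Omega\}$.

Differentiating $S=|S|\pi(S)$ shows that $\pi'(S_1)$ is the identity on $\mathcal N$, while $\Delta:=\pi'(S_2)|_{\mathcal N}$ acts by
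$$\Omega_{ij}\mapsto\frac{2\Omega_{ij}}{s_i+s_j},\qquad Z_{ij}\mapsto\frac{Z_{ij}}{s_i}.$$
The sums $s_i+s_j$, $i\le j$, are distinct, and $N\ge2(n-m)+1$. So every eigenvalue of $\Delta$ has multiplicity at most $\max\{1,n-m\}\le q:=\lceil N/2\rceil$.

Order an eigenbasis $f_1,\dots,f_N$ by eigenvalue. Then $f_i$ and $f_{i+q}$ have different eigenvalues. Let $\Lambda$ be spanned by the vectors $f_i+f_{i+q}$, $i\le N-q$, together with $f_q$ if $N$ is odd. We obtain $\dim\Lambda=q$ and $\Lambda+\Delta\Lambda=\mathcal N$.

Since $l\ge q+2$, some $l$-dimensional subspace $L_0$ contains $\Lambda$, $S_1$ and $S_2$. For an orthogonal transformation $R$ of $\mathbb R^{m\times n}$ near the identity, consider
$$(A_1,A_2)\in\Lambda^2\ \longmapsto\ \Pi_{\mathcal N}\big[\pi(R(S_1+A_1))-\pi(R(S_2+A_2))\big].$$
For $R=I$, this map vanishes at the origin and has surjective derivative there. By the implicit function theorem, it has a zero near the origin for every $R$ near $I$. Since $\Pi_{\mathcal N}$ is injective on $\mathcal W$ near $S_1$, the two polar factors then coincide. So $RL_0$ contains an aligned pair, and these subspaces fill a neighborhood of $L_0$. ∎

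## 4 The Robust Isolated Calmness at Every Nonzero Right-Hand Side

From now on $L=\operatorname{range}\mathcal B^*$, so that $K=\ker\mathcal B$. The KKT conditions of (1.1) are
$$\mathcal B^*y+S=0,\qquad\mathcal BX=b,\qquad S\in\partial\theta(X).$$
Their solution set is nonempty and convex, being the product of the primal and dual solution sets. As in [18], the KKT mapping is $S_{\rm KKT}(\delta):=F^{-1}(\delta)$, where
$$F(X,y,S):=\big(\mathcal B^*y+S,\ \ \mathcal BX-b,\ \ X-\operatorname{Prox}_\theta(X+S)\big)$$
and $\operatorname{Prox}_\theta$ is the proximal mapping of $\theta$. With $X'=X-\delta_3$ and $S'=S+\delta_3$, the equation $F(X,y,S)=\delta$ becomes
$$
\mathcal B^*y+S'=\delta_1+\delta_3,\qquad \mathcal BX'=b+\delta_2-\mathcal B\delta_3,\qquad S'\in\partial\theta(X'). \tag{4.1}
$$

The first theorem connects universal stability with Section 3. Its conditions (P) and (D) are analogues of primal and dual nondegeneracy [1, 2].

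**Theorem 4.1.**

(i) *If $L$ contains an aligned pair, then some $b\neq0$ has more than one multiplier. For this $b$, the mapping $S_{\rm KKT}$ is not isolated calm at the origin for any KKT point.*

(ii) *The operator $\mathcal B$ is universally stable if both of the following hold:*

- (P) *$\dim(L\cap\mathcal S^mW)=1$ for every $W\in\mathcal W$ with $L\cap\mathcal S_+^mW\ne\{0\}$;*
- (D) *there are no nonzero $S\in L$ and $D\in K$ with $S^TD=0$ and $DS^T=0$.*

**Proof.** (i) Let $S_1,S_2\in L\cap\mathcal S^m_+W$ be linearly independent and of nuclear norm one. Put $b=\mathcal BW$. Since $\langle W,S_1\rangle=1$, we have $b\ne0$. By (2.1), $S_1,S_2\in\partial\theta(W)$, so there are two distinct KKT points. The KKT set is convex and thus has no isolated point.

(ii) Let $b\ne0$ and let $\bar z=(\bar X,\bar y,\bar S)$ be a KKT point. Suppose that isolated calmness fails. After the change of variables (4.1), we obtain points $z_\nu=(X_\nu,y_\nu,S_\nu)\to\bar z$ with $t_\nu:=\|z_\nu-\bar z\|>0$ and
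$$S_\nu\in\partial\theta(X_\nu),\qquad\mathcal B^*y_\nu+S_\nu=o(t_\nu),\qquad\mathcal BX_\nu-b=o(t_\nu).$$
Along a subsequence, $(z_\nu-\bar z)/t_\nu\to(D,\zeta,T)\ne0$, where $D\in K$ and $T=-\mathcal B^*\zeta\in L$.

The two residual estimates give $\langle X_\nu-\bar X,S_\nu-\bar S\rangle=o(t_\nu^2)$. By (2.1), this inner product is the sum of the two nonnegative quantities below. Hence
$$
\|X_\nu\|_2-\langle X_\nu,\bar S\rangle=o(t_\nu^2),\qquad\|\bar X\|_2-\langle\bar X,S_\nu\rangle=o(t_\nu^2). \tag{4.2}
$$

Since $\langle D,\bar S\rangle=0$, the first estimate in (4.2) gives $\|X_\nu\|_2-\|\bar X\|_2=o(t_\nu)$. Apply (3.2) to $(X_\nu,\bar S)$ and to $(\bar X,\bar S)$. We get $Dv_i=0$ and $D^Tu_i=0$ for the singular vectors of $\bar S$ with positive singular values. By (D), $D=0$.

Write $\bar X=|\bar X|W$ with $W\in\mathcal W$. By (3.1) and (4.2), $\bar S\in\mathcal S_+^mW$ and $\operatorname{dist}(S_\nu,\mathcal S^mW)=o(t_\nu)$. Thus $T\in L\cap\mathcal S^mW$, which equals $\mathbb R\bar S$ by (P). The second estimate in (4.2) also gives $\langle\bar X,T\rangle=0$, so $T=0$. As $\mathcal B^*$ is injective, $\zeta=0$. This contradiction proves isolated calmness. By convexity, $S_{\rm KKT}(0)=\{\bar z\}$.

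It remains to prove robustness. System (4.1) is the KKT system for minimizing $\|X'\|_2-\langle\delta_1+\delta_3,X'\rangle$ over a nonempty affine set. For small $\delta$, this objective is at least $\frac12\|X'\|_2$. So the sets $S_{\rm KKT}(\delta)$ are nonempty and uniformly bounded. By continuity of $F$, they converge to $\{\bar z\}$ as $\delta\to0$. ∎

We can now determine the threshold for generic operators.

**Theorem 4.2.** *Let $2\le m\le n$ and $1\le l\le mn$. Lebesgue almost every $\mathcal B:\mathbb R^{m\times n}\to\mathbb R^l$ is universally stable if and only if $2l\le N+3$.*

**Proof.** The map $\mathcal B\mapsto L$ is a submersion from the surjective operators onto a Grassmannian of dimension $lc$. So it suffices to work with $L$. If $2l\ge N+4$, Proposition 3.5 and Theorem 4.1(i) give a nonempty open set of operators that are not universally stable.

Let $2l\le N+3$. If (P) fails, then $L$ contains a two-dimensional subspace of some $\mathcal S^mW$. Choosing $W$, then this subspace, and then $L$ requires
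$$N+2(mn-N-2)+(l-2)c=lc+2l-N-4<lc$$
parameters.

If (D) fails, the matrix $S$ has some rank $r<m$. The pairs of lines $([S],[D])$ with $S^TD=0$ and $DS^T=0$ form a manifold of dimension
$$r(m+n-r)+(m-r)(n-r)-2=mn-2 .$$
For each pair, the subspaces with $S\in L\subset D^\perp$ form a Grassmannian of dimension $(l-1)(c-1)$. The total is $lc-1$.

Both exceptional sets are thus covered by finitely many smooth images of manifolds of dimension less than $lc$. They have measure zero, and Theorem 4.1(ii) applies. ∎

The main theorem bounds what any choice of $\mathcal B$ can achieve. Let $s(m,n)$ be the largest dimension of a subspace of $\mathbb R^{m\times n}$ on which the nuclear norm is strictly convex.

**Theorem 4.3.** *For all $2\le m\le n$,*
$$
\Big\lfloor\frac{N+3}2\Big\rfloor\le l^*(m,n)\le s(m,n)\le\frac{mn}2+\min\Big\{\frac{m(m-2)}8+1,\ \frac{m+n-1}2\Big\}.
$$
*In particular, both $l^*(m,n)$ and $s(m,n)$ equal $mn/2+O(m^2)$ with an absolute implied constant, and both are at most $\frac{mn}2(1+n^{-1/2})$.*

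**Proof.** The first inequality follows from Theorem 4.2, and the second from Theorem 4.1(i) and Proposition 3.1. For the third, let $L$ contain no aligned pair. Proposition 3.4 gives $2l\le mn+m+n-1$.

Put $k=\lfloor m/2\rfloor$. If $L$ contains a nonzero matrix of rank at most $k$, Proposition 3.2 gives
$$
l\le mn-\psi(k)=\frac{mn}2+1+\begin{cases}m(m-2)/8,& m\text{ even},\\ (m^2-1-4n)/8,& m\text{ odd}.\end{cases}
$$
In both cases the last term is at most $m(m-2)/8$.

If $L$ contains no such matrix, then $2c\ge mn$, that is, $l\le mn/2$. For odd $m$ this is Proposition 3.3. For even $m$ it holds because $L$ meets the $kn$-dimensional space of matrices supported on the first $k$ rows only at zero.

Finally, the minimum in the statement is at most $\min\{m^2/4,n\}\le m\sqrt n/2$. ∎

The last theorem shows that the lower bound and the upper bound are each attained for infinitely many sizes. It also shows that the error term $O(m^2)$ cannot be replaced by $o(m^2)$.

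**Theorem 4.4.**

(i) *For every $n\ge2$, $\ l^*(2,n)=s(2,n)=2\lceil n/2\rceil$.*

(ii) *If $n=19t$ with $t$ a power of two, then $l^*(n,n)\le s(n,n)\le174t^2<0.482\,n^2$.*

**Proof.** (i) Theorem 4.3 gives $n\le l^*(2,n)\le s(2,n)\le n+1$.

*Even $n$.* Suppose that $L$ has dimension $n+1$ and contains no aligned pair. For a unit vector $u\in\mathbb R^2$, let $A(u)$ be the $(n-1)\times n$ matrix of $v\mapsto\Pi_K(uv^T)$ in a fixed basis of $K$. Let $J$ be the rotation by a right angle.

Nonzero vectors $v\in\ker A(u)$ and $v'\in\ker A(Ju)$ cannot be orthogonal, since $uv^T$ and $(Ju)v'^T$ would be aligned. All these kernels are nonzero, so all are one-dimensional. Hence $\ker A(u)$ is spanned by the vector $v(u)$ of signed maximal minors, which is homogeneous of odd degree $n-1$ in $u$. The continuous function $f(u)=\langle v(u),v(Ju)\rangle$ satisfies $f(Ju)=-f(u)$. It therefore vanishes somewhere, a contradiction.

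*Odd $n=2d+1$.* Put $u(t)=(\cos t,\sin t)^T$ and
$$v(t)=(1+d\varepsilon^2)^{-1/2}\,(1,\varepsilon\cos2t,\varepsilon\sin2t,\dots,\varepsilon\cos2dt,\varepsilon\sin2dt)^T.$$
This is a curve on the unit sphere, and we fix $\varepsilon>0$ so small that $\|\dot v\|<1$. Let $L$ be spanned by the matrices $u(t)v(t)^T$. Their entries span the functions $\cos jt,\sin jt$ with odd $j\le n$, so $\dim L=n+1$.

The space $K$ contains no matrix $aw^T$ of rank one, because $\langle u(t),a\rangle\langle v(t),w\rangle$ does not vanish identically. This proves (D), since $S\ne0$ and $S^TD=0$ force $\operatorname{rank}D\le1$. It also shows that $S\mapsto S^Ta$ maps $L$ onto $\mathbb R^n$ for each $a\ne0$, with a one-dimensional kernel. Taking $a=\dot u(t)$ gives
$$
u(t)w^T\in L\iff w\in\mathbb Rv(t). \tag{4.3}
$$

Suppose that (P) fails at $W$. Then $V=\{H\in\mathcal S^2:HW\in L\}$ has dimension at least two and contains a nonzero positive semidefinite matrix. Moving within $V$ to the boundary of $\mathcal S_+^2$, we find $uu^T\in V$ for some $u=u(t)$. By (4.3), after changing the sign of $W$ if necessary, $W^Tu=v:=v(t)$. The space $V$ also contains a nonzero matrix
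$$H=\alpha(u\dot u^T+\dot uu^T)+\beta\dot u\dot u^T.$$

If $\beta\neq0$, then $\beta H+\alpha^2uu^T=(\alpha u+\beta\dot u)(\alpha u+\beta\dot u)^T\in V$. By (4.3), $W^Tu(t')=\pm v(t')$ for some $t'$ with $0<|t'-t|\le\pi/2$. Since $W^T$ is an isometry, $|\langle v(t'),v(t)\rangle|=\cos(t'-t)$. But $\|\dot v\|<1$ implies that the angle between $v(t')$ and $v(t)$ is less than $|t'-t|$, a contradiction.

If $\beta=0$, subtract the derivative $\dot uv^T+u\dot v^T\in L$ from $HW/\alpha$. By (4.3), $W^T\dot u-\dot v\in\mathbb Rv$. Both terms are orthogonal to $v$, so $W^T\dot u=\dot v$. This again contradicts $\|\dot v\|<1$. Thus (P) holds, and Theorem 4.1(ii) gives $l^*(2,n)=n+1$.

(ii) Let $L\subset\mathbb R^{n\times n}$ contain no aligned pair, and put $r=6t$. If $L$ contains a nonzero matrix of rank at most $r$, then $c\ge\psi(6t)\ge187t^2$.

Otherwise we use a parity argument of the kind studied in [6]. Let $E$ be the tautological bundle over the Grassmannian of $r$-planes in $\mathbb R^n$. The matrices with columns in $E$ form the bundle $E^{\oplus n}$, and $\Pi_K$ embeds it in the trivial bundle $K$. Its complement has rank $c-rn$ and total class $w(E)^{-n}$.

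By repeated use of (T3), we may compute as if $E$ were a sum of line subbundles of $\mathbb R^n$. Since $32t\ge n$ is a power of two, (T4) gives $w(E)^{32t}=1$. Therefore $w(E)^{-n}=w(E)^{13t}=w(E)^{n-r}$.

The top term $w_r(E)^{n-r}$ is nonzero by (T2). Indeed, projecting $n-r$ fixed orthonormal vectors onto $E$ gives a section of $E^{\oplus(n-r)}$ with a single, nondegenerate zero. Hence $c-rn\ge r(n-r)$, that is, $c\ge192t^2$.

In both cases $l\le361t^2-187t^2=174t^2$. ∎

**Remark 4.1.** The upper bounds persist if $\frac\mu2\|X\|^2$, with $\mu>0$, is added to the objective. Let $S_j=P_jW$ be an aligned pair in $L$ with $\operatorname{trace}P_j=1$, and let $E$ be the range of $P_1+P_2$. Put $X=\tau\Pi_EW$ and $b=\mathcal BX$. For small $\tau>0$ and small $|\sigma|$, the matrices
$$S=\tfrac12(1+\mu\tau\dim E)(S_1+S_2)-\mu X+\sigma(S_1-S_2)$$
lie in $\partial\theta(X)$ and satisfy $\mu X+S\in L$. So this $b\ne0$ has a segment of multipliers.

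**Remark 4.2.** Theorem 4.3 of [18], in the October 2024 version, states that a strengthened condition, called SSRCQ there, is necessary for isolated calmness. For (1.1) with $b\ne0$ that condition never holds, because the nonzero vector $(\bar y,\bar S)$ is orthogonal to the set that it requires to be the whole space. Our Theorem 4.2 therefore shows that it is not necessary. The discrepancy arises in formula (3.12) of [18], which differentiates $\operatorname{Prox}_\theta$ with the clipping level held fixed. This does not concern the characterization by the usual SRCQ and second-order condition, and our proofs use no result of [18].

## 5 Conclusion

For equality constrained spectral norm minimization, a condition on the constraint operator can guarantee robust isolated calmness at all nonzero right-hand sides only if the number of constraints is at most about half the number of matrix entries. When $m=o(n)$, generic operators reach this limit asymptotically. Special operators can exceed the generic threshold, as the case $m=2$ with odd $n$ shows.

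The leading constant remains open when $m$ is proportional to $n$. For square matrices we have shown that $l^*(n,n)/n^2$ lies between $1/4-o(1)$ and $1/2+o(1)$, and that it is below $0.482$ infinitely often.
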